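# Idle to Control Partially Observed Systems: Low-Rank Interventions Suffice for Sample Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for reinforcement learning in partially observed Markov decision processes (POMDPs) with large state and observation spaces rest on two requirements. (i) The hidden dynamics has low rank. (ii) The hidden state, or a predictive representation of it, can be recovered stably from observations. Both constrain the whole environment, including the parts that the agent cannot influence.

We show that it is enough to constrain the effect of the actions. We study time-homogeneous POMDPs in which a known idle action leaves the state to an arbitrary dynamics, possibly of infinite rank, and every other action rescales this dynamics and adds a term of rank $d$. Let $r$ be the number of these $d$ directions that a known probe policy fails to observe. Given a realizable model class, our algorithm, Idle to Control (ITC), finds an $\epsilon$-suboptimal policy at the rate $1/\epsilon^2$. (i) If $r=0$, its sample complexity is polynomial in $d$, the horizon $H$, and the number of actions $A$. (ii) Each unobserved direction multiplies the sample complexity by $O(AH^4)$, and a lower bound shows that both exponents in this factor are optimal. In particular, for fixed $d$, polynomial sample complexity requires neither low-rank dynamics nor any observability.

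## 1 Introduction

Learning a near-optimal policy in a POMDP can take a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). For infinite state and observation spaces, Wang et al. (2022) obtained a polynomial bound by assuming a low-rank transition together with future and past sufficiency. Later work removed past sufficiency and passed to predictive state representations (Chen et al., 2023a; Liu et al., 2023; Zhan et al., 2023). These results keep two ingredients: the predictions of the future span a space of low dimension, and known tests determine a point of that space stably.

Both ingredients describe the environment as a whole. Consider a machine that degrades through a complicated hidden process. That process need not have low rank, and its states need not be distinguishable. The operator's options are much simpler: leave the machine alone, or attempt a repair that has a few possible outcomes. This raises a basic question. Is the cost of exploration set by the dimension of the environment, or by the dimension of the interface through which the agent acts on it?

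We show that the interface sets the cost. Let $0$ be a known idle action, and suppose that

$$
\mathbb P(\cdot\mid s,o,a)=\kappa(o,a)\,\mathbb P(\cdot\mid s,o,0)+\sum_{i=1}^d\phi_i(s,o,a)\,\psi_i(\cdot),\qquad \kappa(o,a)\in[0,1].\tag{1.1}
$$

The idle kernel $\mathbb P(\cdot\mid s,o,0)$ and the emission kernel have no structure, and all the objects in (1.1) are unknown. Suppose that a known probe observes the span of $\psi_1,\dots,\psi_d$ with condition number $\nu$, apart from $r$ *blind* directions. For a realizable class $\Theta$ of such models, we prove that

$$
\mathrm{poly}(d,A,H)\cdot\nu^2\cdot(CAH^4)^{r}\cdot\log|\Theta|/\epsilon^2
$$

episodes suffice, up to logarithmic factors. Here $C$ and the degree of the polynomial are absolute constants. We also prove that $\Omega\bigl((A(H/17r)^4)^r/\epsilon^2\bigr)$ episodes are necessary. The choice $r=d$, $\nu=1$ is always valid.

The main obstacle is that a policy can intervene $H$ times, while efficient exploration can try only a few interventions in succession. Between interventions, an error moves through an infinite-dimensional space in which it may be invisible. We prove that exploration which almost always idles nevertheless controls the error of every policy, with an amplification that is exponential only in $r$.

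**Contributions.** We make three contributions.

- We identify POMDPs with low-rank interventions as a learnable class. It contains the low-rank POMDPs, as well as models whose predictive rank is exponential in $H$ or infinite.
- We propose ITC and bound its sample complexity. The learned model is accurate under all policies simultaneously, so it serves every reward function.
- We determine the price of a blind direction in this class. For fixed $r$, the minimax sample complexity is $(AH^4)^r/\epsilon^2$, up to a polynomial factor whose degree does not depend on $r$.

**Related Work.** Polynomial sample complexity is known for revealing tabular POMDPs (Jin et al., 2020; Liu et al., 2022), for low-rank POMDPs with observability or link-function conditions (Wang et al., 2022; Uehara et al., 2022), and for well-conditioned predictive state representations (Zhan et al., 2023; Liu et al., 2023). The closest framework is the B-stability of Chen et al. (2023a), whose bound is polynomial in the predictive rank and an assumed stability constant. Our Theorem 3.5 is an inequality of the same type. We derive it instead of assuming it, and we use it without a bound on the predictive rank. For future-sufficient low-rank POMDPs, their polynomial is smaller than ours. Chen et al. (2023b) give lower bounds for revealing POMDPs.

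Other works relax observability in different ways. Kwon et al. (2024) learn latent MDPs, where the hidden variable is static and takes few values. Efroni et al. (2022) allow an arbitrary exogenous process alongside a decodable, nearly deterministic controlled state. Both settings are incomparable with ours. Shaw et al. (2026) study the identification of finite POMDPs with aliased states under ergodic exploration.

Several tools below have earlier sources. The shift operators come from observable operator models and predictive representations (Jaeger, 2000; Littman et al., 2001). Exploring where surviving models disagree follows Liu et al. (2023) and Kwon et al. (2024), and we count iterations with the determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008). Projection is used to prevent error growth by Liu and Moitra (2025). The nearest relative of Theorem 3.5 is the uniform bound on products of $d\times d$ matrices conjectured by Epperlein and Wirth (2025) and proved by Colbrook and Stepaniants (2026), which also separates scales. Our argument works in infinite dimension and does not use their theorem. Our lower bound builds on the slowly advancing contextual lock of Sekhari et al. (2021).

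**Notation.** For densities $p,p'$, we write $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The empty trajectory is $\varnothing$, and $\inf\emptyset=\infty$.

## 2 Partially Observable Markov Decision Process

The state space $\mathcal S$ and observation space $\mathcal O$ are standard Borel, and the action space $\mathcal A$ has size $A\ge2$. A model $\theta$ consists of an initial distribution $\mu_1$, a transition kernel $\mathbb P$, and a bounded emission density $\mathbb O$ with respect to a $\sigma$-finite measure $\mathrm do$. At step $h$, the agent observes $o_h\sim\mathbb O(\cdot\mid s_h)$ and chooses $a_h$, after which $s_{h+1}\sim\mathbb P(\cdot\mid s_h,o_h,a_h)$. Allowing the transition to depend on $o_h$ only enlarges the usual model. The kernels do not depend on $h$. Time-varying low-rank models are treated in §D.

**Value Functions and Learning Objective.** For a known reward $R:\mathcal O\to[0,1]$, a history-dependent policy has value $V^\pi(\theta)=\mathbb E^{\theta,\pi}[\sum_{h=1}^HR(o_h)]$. Under the true model $\theta^*$, we seek an $\epsilon$-suboptimal policy $\hat\pi$, meaning that $\sup_\pi V^\pi(\theta^*)-V^{\hat\pi}(\theta^*)\le\epsilon$.

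**Idle Action and Probe.** The agent knows a distinguished action $0\in\mathcal A$ and a *probe*, which is any fixed policy that collects $k\ge1$ observations. The probe may idle or act uniformly at random, for example. As in the extended POMDP of Wang et al. (2022), an episode may continue for $k$ unrewarded steps after step $H$.

**Notations of POMDP.** A trajectory is a finite sequence $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A *process* is a measurable function $p\ge0$ on trajectories such that $p(\tau,o,a)$ does not depend on $a$ and $\int p(\tau,o,a)\,\mathrm do=p(\tau)$. Let $\mathcal F$ be the linear span of all processes. The shift operators on $\mathcal F$ are

$$
(\mathbb B(o,a)f)(\tau)=f(o,a,\tau),\qquad \mathbb B(\tau_h)=\mathbb B(o_h,a_h)\cdots\mathbb B(o_1,a_1).
$$

They do not depend on the model. For a finite signed measure $\mu$ on $\mathcal S$, let $f^\theta_\mu\in\mathcal F$ be the density of the observations given the actions when $s_1\sim\mu$. We write $P^\theta=f^\theta_{\mu_1}$ and $P^*=P^{\theta^*}$.

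For a deterministic policy $\pi$, we write $\langle g\rangle_\pi=\int g(\tau_h)\,\mathrm do_1\cdots\mathrm do_h$, where $\pi$ chooses the actions in $\tau_h$. The $L^1$ distance between two trajectory laws is

$$
\mathrm{dist}_\pi(\theta,\theta')=\bigl\langle|P^\theta(\tau_H)-P^{\theta'}(\tau_H)|\bigr\rangle_\pi .
$$

## 3 A Sufficient Embedding without Low-Rank Dynamics

We embed a history $\tau$ as its unnormalized future $\mathbb B(\tau)P^\theta$. These embeddings span the *predictive space*

$$
\mathcal X^\theta=\mathrm{span}\{\mathbb B(\tau)P^\theta:\tau\text{ is a trajectory, possibly empty}\}.
$$

This space is invariant under the shifts. We place no bound on its dimension.

### 3.1 POMDP with Low-Rank Interventions

**Function Approximation.** The agent is given a class $\Theta$ that contains $\theta^*$. The next two assumptions apply to every $\theta\in\Theta$, with common parameters $d\ge1$, $r\ge0$, and $\nu\ge1$.

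**Assumption 3.1 (Low-Rank Interventions).** There are a subspace $\mathcal U^\theta\subseteq\mathcal F$ of dimension at most $d$ and a measurable $\kappa^\theta:\mathcal O\times\mathcal A\to[0,1]$ such that

$$
\mathbb B(o,a)x-\kappa^\theta(o,a)\,\mathbb B(o,0)x\in\mathcal U^\theta\qquad\text{for all }x\in\mathcal X^\theta,\ o\in\mathcal O,\ a\in\mathcal A.
$$

We have $\mathbb B(o,a)f^\theta_\mu=f^\theta_{\mu'}$ with $\mu'=\int\mathbb P(\cdot\mid s,o,a)\,\mathbb O(o\mid s)\,\mu(\mathrm ds)$. Hence (1.1), with bounded $\phi_i$ and finite signed measures $\psi_i$, implies the assumption with $\mathcal U^\theta=\mathrm{span}\{f^\theta_{\psi_i}\}$. Here are three examples.

- *Low-rank POMDPs.* Take $\kappa=0$ and any action as the idle action.
- *Imperfect repair.* A repair $a$ fails silently with probability $\kappa(a)$. Otherwise it restarts the system in one of $d$ grades $\psi_i$, with probabilities that depend arbitrarily on the hidden state. Each grade then produces an arbitrary stochastic process. If the initial grade emits $H/2$ fair bits and then repeats them, the embeddings at step $H/2$ already span $2^{H/2}$ dimensions.
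- *Few decision states.* Consider an arbitrary hidden chain $\mathbb P(\cdot\mid s,a)$ in which the action matters at only $m$ states. Take $\kappa=1$ and $d\le m(A-1)$.

**Measuring Visibility.** For $f\in\mathcal F$, define the seminorms

$$
T_0(f)=|f(\varnothing)|,\qquad T_{m+1}(f)=\int\max_aT_m(\mathbb B(o,a)f)\,\mathrm do,\qquad\|f\|=\sup_mT_m(f).
$$

Thus $T_m(f)$ is the largest $L^1$ norm of $f$ under an $m$-step policy. Let $M(f)$ be the $L^1$ norm of $f$ under the probe, that is, the integral of $|f(\tau_k)|$ weighted by the probe's probability of the actions in $\tau_k$.

**Assumption 3.2 (At Most $r$ Blind Directions).** The inequality $\|u\|\le\nu M(u)$ holds on some subspace of $\mathcal U^\theta$ of codimension at most $r$.

The assumption is vacuous for $r=d$. Since $\|f^\theta_\mu\|\le\|\mu\|_1$, it holds with $r=0$ whenever future sufficiency holds on the span of the $\psi_i$ alone. All other states may be indistinguishable. Replacing $\mathcal U^\theta$ by $\mathcal U^\theta\cap\mathcal X^\theta$ preserves both assumptions, so we take $\mathcal U^\theta\subseteq\mathcal X^\theta$ from now on.

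### 3.2 From Lazy Exploration to Control

Fix the constants

$$
\gamma=\frac1{4H},\qquad\alpha=1-2\gamma,\qquad\beta=\frac{\gamma}{\sqrt A}.
$$

Bernoulli's inequality gives $\alpha^H\ge1/2$.

**Definition 3.3 (Lazy Exploration).** The routine $E_0$ runs the probe and stops. The routine $E_{m+1}$ makes one of three random choices and records it.

- With probability $\gamma$, it runs the probe and stops.
- With probability $\gamma$, it observes, takes a uniformly random action, and continues with $E_m$.
- With probability $\alpha$, it observes, idles, and continues with $E_m$.

The associated seminorms are $N_0=\gamma M$ and

$$
N_{m+1}(f)=\gamma M(f)+\int\Bigl[\alpha N_m(\mathbb B(o,0)f)+\beta\max_aN_m(\mathbb B(o,a)f)\Bigr]\mathrm do.
$$

Running $E_m$ on a process $p$ gives a density on records, of total mass $p(\varnothing)$. Let $D_m(p,p')$ be the Hellinger distance between two such densities. The following lemma shows that data from $E_m$ control $N_m$.

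**Lemma 3.4 (Estimability).** For all processes $p,p'$ and all $m\ge0$,

$$
N_m(p-p')\le\bigl(2p(\varnothing)+2p'(\varnothing)\bigr)^{1/2}D_m(p,p').
$$

*Proof.* The proof is in §A.2. ∎

Before its probe, lazy exploration takes fewer than one non-idle action on average. Our main structural result is that it still controls every policy.

**Theorem 3.5 (Sufficiency of Lazy Exploration).** Under Assumptions 3.1 and 3.2, for all $\theta\in\Theta$, $x\in\mathcal X^\theta$, and $0\le m\le H$,

$$
T_m(x)\le\Lambda\,N_m(x),\qquad\text{where}\quad\Lambda=4H\nu\,\bigl(4000\sqrt A\,H^2\bigr)^{r+1}.
$$

*Proof.* The proof is in §A.3. ∎

**An Overview of the Argument.** We order the directions of $\mathcal U^\theta$ by visibility. At a large gap between consecutive visibilities, we project each intervention onto the less visible directions. Whatever the projection discards is relatively visible, so its size is bounded in terms of $N_m$. The true dynamics does not increase mass, and therefore the projected dynamics keeps bounded mass. The discarded parts then add up over time instead of compounding. Crossing one gap costs a factor $O(\sqrt AH^2)$ however wide the gap is, and there are at most $r+1$ gaps to cross.

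## 4 Algorithm Description of ITC

ITC repeats three steps. It (i) collects data by lazy exploration from the histories of its current policy, (ii) discards the models that do not fit these data, and (iii) looks for a policy on which the remaining models disagree.

### 4.1 Data Collection

For a deterministic policy $\pi$ and $0\le h\le H-1$, the *experiment* $(\pi,h)$ follows $\pi$ for $h$ steps and then runs $E_{H-h}$. It uses one episode of at most $H+k$ steps. Let $p^\theta_{\pi,h}$ be the density of its record under $\theta$.

### 4.2 Density Estimation

Like Wang et al. (2022), we access the model class through an oracle. Ours is measured in Hellinger distance and needs only independent samples.

**Assumption 4.1 (Density Estimation Oracle).** There is $\omega\ge1$ such that, for every experiment and $\delta\in(0,1)$, the oracle maps $n$ independent records to a density $\hat p$ satisfying $\mathrm{Hel}(\hat p,p^{\theta^*}_{\pi,h})^2\le\omega\log(2/\delta)/n$ with probability at least $1-\delta$.

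For finite $\Theta$, maximum likelihood gives $\omega=3\log(2|\Theta|)$. Indeed, Markov's inequality for the square root of the likelihood ratio shows that a model at squared distance $x$ is at least as likely as $\theta^*$ with probability at most $e^{-nx/2}$. A union bound then applies.

### 4.3 Planning by Disagreement

The algorithm never computes $\mathcal U^\theta$, $\kappa^\theta$, or the blind directions. It only compares predicted trajectory laws.

**Algorithm 1 (Idle to Control).** The inputs are an accuracy $\epsilon$, a radius $\xi$, a batch size $n$, and an iteration budget $I$. Set $\mathcal C^0=\Theta$, and let $\pi^0$ always idle. For $i=1,\dots,I$:

1. For each $h=0,\dots,H-1$, run the experiment $(\pi^{i-1},h)$ for $n$ episodes and obtain $\hat p^i_h$ from the oracle.
2. Set $\mathcal C^i=\{\theta\in\mathcal C^{i-1}:\mathrm{Hel}(p^\theta_{\pi^{i-1},h},\hat p^i_h)\le\xi\text{ for all }h\}$.
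3. If $\mathrm{dist}_\pi(\theta,\theta')>\epsilon/H$ for some deterministic $\pi$ and some $\theta,\theta'\in\mathcal C^i$, set $\pi^i=\pi$. Otherwise stop, and output any $\hat\theta\in\mathcal C^i$ together with its optimal policy $\hat\pi$.

## 5 Analysis

**Theorem 5.1 (Upper Bound).** Suppose that Assumptions 3.1, 3.2, and 4.1 hold, and let $\epsilon,\delta\in(0,1)$. With $\Lambda$ as in Theorem 3.5, set

$$
\xi=\frac{\epsilon}{960\,d\sqrt A\,H^4\Lambda},\qquad I=\lceil dH\log_2(1/\xi)\rceil,\qquad n=\Bigl\lceil\frac{\omega\log(2IH/\delta)}{\xi^2}\Bigr\rceil.
$$

With probability at least $1-\delta$, Algorithm 1 stops, its output satisfies $\sup_\pi\mathrm{dist}_\pi(\hat\theta,\theta^*)\le\epsilon/H$, and $\hat\pi$ is $\epsilon$-suboptimal. The number of episodes is at most

$$
IHn=\tilde O\Bigl(d^3AH^{12}\,\nu^2\,\omega\,(CAH^4)^{r+1}/\epsilon^2\Bigr).
$$

Here $C$ is an absolute constant, and $\tilde O$ hides a polynomial in $\log(d\Lambda/(\epsilon\delta))$.

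*Proof.* The proof is in §B.3. ∎

The two extreme values of $r$ are both of interest. For $r=0$, the bound is fully polynomial, although only the outcomes of interventions need to be observable. For $r=d$ and $\nu=1$, it is $(AH)^{O(d)}\omega/\epsilon^2$ up to logarithms, with no observability assumption. In both cases, the idle dynamics enters only through the estimation complexity $\omega$. We have not optimized the fixed polynomial factor. The factor that is raised to the power $r$ is optimal in $A$ and $H$.

**Theorem 5.2 (Lower Bound).** Let $r\ge1$, $A\ge3$, $H\ge40r$, and $\epsilon\le1/16$, and fix $k\ge1$. There is a finite class $\Theta$ with $\log|\Theta|=O((H+k)\,r\log(A(H+k)))$ that satisfies Assumptions 3.1 and 3.2 with $d=r+1$ and $\nu=1$, for every probe of length $k$. Any algorithm that outputs an $\epsilon$-suboptimal policy with probability at least $3/4$ on every model in $\Theta$ needs at least

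$$
\frac1{200\,\epsilon^2}\Bigl(A\Bigl(\frac{H}{17r}\Bigr)^4\Bigr)^r
$$

episodes of length $H+k$.

*Proof.* The proof is in §B.4. ∎

It is essential that the arbitrary dynamics be available as a known action. If $\mathbb P(\cdot\mid s,o,0)$ in (1.1) is replaced by an arbitrary kernel, then $2^{\Omega(H)}$ episodes can be necessary even for $d=1$ and $r=0$. We show this at the end of §B.4.

## 6 Conclusion

In a POMDP with a known idle action, it suffices to impose low rank and observability on the effects of interventions. Observability can also fail along $r$ of those effects, at a price of $(AH^4)^r$ that is unavoidable for fixed $r$. Our guarantees are statistical, and Algorithm 1 need not run in polynomial time. Two questions remain: the best fixed polynomial factor in Theorem 5.1, and the factor $r^{O(r)}$ between our two bounds.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
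- Chen, F., Bai, Y. and Mei, S. (2023a). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023b). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- Colbrook, M. J. and Stepaniants, G. (2026). Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A. and Langford, J. (2022). Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*.
- Epperlein, J. and Wirth, F. (2025). The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633.
- Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. arXiv:2006.12484.
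- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Kwon, J., Mannor, S., Caramanis, C. and Efroni, Y. (2024). RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389.
- Littman, M., Sutton, R. and Singh, S. (2001). Predictive representations of state. *NeurIPS*.
- Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
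- Shaw, S., Manderson, T., Kessens, C. and Roy, N. (2026). Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.
- Uehara, M., Sekhari, A., Lee, J. D., Kallus, N. and Sun, W. (2022). Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.
- Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2022). Embed to control partially observed systems: Representation learning with provable sample efficiency. arXiv:2205.13476.
- Zhan, W., Uehara, M., Sun, W. and Lee, J. D. (2023). PAC reinforcement learning for predictive state representations. *ICLR*.

## List of Notation

| Notation | Explanation |
|---|---|
| $\mathcal X^\theta$, $\mathcal U^\theta$ | The predictive space and the space of intervention effects |
| $d$, $r$, $\nu$ | The intervention rank, number of blind directions, and condition number |
| $T_m$, $\Vert\cdot\Vert$ | The largest $L^1$ norm under policies of length $m$ and of any length |
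| $M$, $N_m$ | The seminorms of the probe and of lazy exploration |
| $\gamma$, $\alpha$, $\beta$ | The constants $1/(4H)$, $1-2\gamma$, and $\gamma/\sqrt A$ |
| $\langle\cdot\rangle_\pi$ | The integral over observations, with actions chosen by $\pi$ |

## A Proof of Preliminary Result

### A.1 Properties of the Seminorms

**Lemma A.1.** The following hold for all $f\in\mathcal F$ and $m\ge0$.

1. $T_m(f)\le T_{m+1}(f)\le\|f\|<\infty$ and $\int\max_a\|\mathbb B(o,a)f\|\,\mathrm do=\|f\|$. For a process $p$, we have $\|p\|=p(\varnothing)$.
2. $\gamma T_0(f)\le\gamma M(f)\le N_m(f)\le N_{m+1}(f)$ and $N_m(f)\le T_{m+k}(f)$.
3. For $\sigma\ge0$, the seminorms $Q_m=N_m+\sigma\|\cdot\|$ satisfy

$$
\int\Bigl[\alpha Q_m(\mathbb B(o,0)f)+\beta\max_aQ_m(\mathbb B(o,a)f)\Bigr]\mathrm do\le Q_{m+1}(f).\tag{A.1}
$$

*Proof.* The identity $\int f(o,a)\,\mathrm do=f(\varnothing)$ gives $T_0\le T_1$, and the recursion gives monotonicity for all $m$. For a process, induction gives $T_m(p)=p(\varnothing)$, so $\|\cdot\|$ is finite on $\mathcal F$. Monotone convergence gives the integral identity.

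Integrating $f$ under the probe gives $f(\varnothing)$, so $T_0\le M\le T_k$. The rest of part 2 follows by induction, using $\gamma+\alpha+\beta\le1$. Part 3 follows from the definition of $N_{m+1}$, part 1, and $\alpha+\beta\le1$. ∎

### A.2 Proof of Lemma 3.4

Write $Z^2=2p(\varnothing)+2p'(\varnothing)$. Applying Cauchy–Schwarz to $|p-p'|=|\sqrt p-\sqrt{p'}|(\sqrt p+\sqrt{p'})$ gives $M(p-p')\le ZD_0(p,p')$. This proves the case $m=0$.

For the inductive step, let $D(o,a)=D_m(\mathbb B(o,a)p,\mathbb B(o,a)p')$, and define

$$
J_0^2=\int D(o,0)^2\,\mathrm do,\qquad J_1^2=\frac1A\int\sum_aD(o,a)^2\,\mathrm do.
$$

Because the random choices are recorded,

$$
D_{m+1}(p,p')^2=\gamma D_0(p,p')^2+\alpha J_0^2+\gamma J_1^2.
$$

The quantity $Z(o)^2=2p(o,a)+2p'(o,a)$ does not depend on $a$ and integrates to $Z^2$. The induction hypothesis gives $N_m(\mathbb B(o,a)(p-p'))\le Z(o)D(o,a)$. By Cauchy–Schwarz in $o$ and the identity $\beta\sqrt A=\gamma$,

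$$
N_{m+1}(p-p')\le Z\bigl(\gamma D_0(p,p')+\alpha J_0+\gamma J_1\bigr)\le Z\,D_{m+1}(p,p').
$$

The last step is Jensen's inequality, since $\gamma+\alpha+\gamma=1$. ∎

### A.3 Proof of Theorem 3.5

We drop the superscript $\theta$. Set $\sigma_0(m)=0$, and for $j\ge1$ define

$$
\sigma_j(m)=\inf\bigl\{\sigma>0:\text{some }j\text{-dimensional }W\subseteq\mathcal U\text{ has }N_m(w)<\sigma\|w\|\text{ for all }w\in W\setminus\{0\}\bigr\}.
$$

By Lemma A.1, $\sigma_j(m)$ is nondecreasing in $m$. Let $G=4000\sqrt AH^2$ and $\Lambda_j=4H\nu\,G^{r+1-j}$. We prove the following statement by downward induction on $j=r+1,\dots,0$:

$$
T_m(x)\le\Lambda_j\bigl(N_m(x)+\sigma\|x\|\bigr)\qquad\text{for all }m\le H,\ \sigma>\sigma_j(m),\ x\in\mathcal X.\tag{$\mathrm S_j$}
$$

The theorem follows from $(\mathrm S_0)$ by letting $\sigma\downarrow0$.

By Assumption 3.2, every $(r+1)$-dimensional subspace of $\mathcal U$ contains some $u\ne0$ with $N_m(u)\ge\gamma M(u)\ge\gamma\|u\|/\nu$. Hence $\sigma_{r+1}(m)\ge\gamma/\nu=1/\Lambda_{r+1}$. Since $T_m\le\|\cdot\|$, this gives $(\mathrm S_{r+1})$.

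Now assume $(\mathrm S_{j+1})$, and fix $m\le H$, $\sigma>\sigma_j(m)$, and $x\in\mathcal X$. Choose a $j$-dimensional $W\subseteq\mathcal U$ with $N_m(w)<\sigma\|w\|$ for all nonzero $w\in W$. For $j=0$, take $W=\{0\}$. The strict inequality makes $\|\cdot\|$ a norm on $W$. Put

$$
Q_l=N_l+\sigma\|\cdot\|,\qquad K=272H/\beta=1088\sqrt AH^2.
$$

If $\sigma_{j+1}(m)<K\sigma$, then $(\mathrm S_{j+1})$ with parameter $K\sigma$ proves the claim, because $K\le G$. Otherwise, let $m_1\le m$ be the least nonnegative integer with $\sigma_{j+1}(m_1)\ge K\sigma$.

**Step 1: The last $m_1$ steps.** We claim that every $f\in\mathcal X$ satisfies

$$
T_{m_1}(f)\le\Lambda_{j+1}\bigl(N_{m_1}(f)/\beta+K\sigma\|f\|\bigr).\tag{A.2}
$$

If $m_1=0$, this follows from $T_0\le N_0/\gamma$. Otherwise $\sigma_{j+1}(m_1-1)<K\sigma$. Apply $(\mathrm S_{j+1})$ to $\mathbb B(o,a)f$ with length $m_1-1$ and parameter $K\sigma$. Maximizing over $a$, integrating over $o$, and using Lemma A.1 gives (A.2).

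**Step 2: Splitting an intervention.** For $y\in\mathcal U$, let $w$ be a point of $W$ nearest to $y$ in $\|\cdot\|$, and let $v=y-w$. Then $\|v\|\le\|y\|$ and $\|w\|\le2\|y\|$. We claim that, for $m_1\le l\le m$,

$$
Q_l(w)\le4\sigma\|y\|,\qquad K\sigma\|v\|\le4Q_l(y),\qquad T_l(v)\le6\Lambda_{j+1}Q_l(y).\tag{A.3}
$$

On $W$ we have $N_l\le N_m\le\sigma\|\cdot\|$. This gives the first bound, and also $N_l(v)\le N_l(y)+2\sigma\|y\|\le2Q_l(y)$. The other two bounds are trivial if $\|v\|=0$, so suppose that $\|v\|>0$.

Consider $z=w'+cv$ with $w'\in W$ and $c\in\mathbb R$. The choice of $w$ gives $|c|\,\|v\|\le\|z\|$, and hence $\|w'\|\le2\|z\|$. Thus $\|\cdot\|$ is a norm on the $(j+1)$-dimensional space $W+\mathbb Rv$, and on this space

$$
N_l(z)\le\bigl(2\sigma+N_l(v)/\|v\|\bigr)\|z\|.
$$

It follows that $\sigma_{j+1}(l)\le2\sigma+N_l(v)/\|v\|$. Since $\sigma_{j+1}(l)\ge K\sigma\ge4\sigma$, we obtain

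$$
\sigma_{j+1}(l)\,\|v\|\le2N_l(v)\le4Q_l(y).
$$

This gives the second bound in (A.3). For the third, apply $(\mathrm S_{j+1})$ to $v$ and let the parameter decrease to $\sigma_{j+1}(l)$.

**Step 3: The projected dynamics.** Let $n=m-m_1$ and $x_0=x$. For $t=1,\dots,n$, we define the following as functions of $o_1,\dots,o_t$. Let $a_t$ be the first maximizer of $T_{m-t}(\mathbb B(o_t,a)x_{t-1})$ over $a$. Using Step 2, split

$$
y_t=\mathbb B(o_t,a_t)x_{t-1}-\kappa(o_t,a_t)\,\mathbb B(o_t,0)x_{t-1}\in\mathcal U
$$

as $y_t=w_t+v_t$, and set

$$
x_t=\mathbb B(o_t,a_t)x_{t-1}-v_t=\kappa(o_t,a_t)\,\mathbb B(o_t,0)x_{t-1}+w_t\in\mathcal X.\tag{A.4}
$$

These objects are measurable. Indeed, coordinates on the finite-dimensional space $\mathcal U$ are linear combinations of point evaluations, and the lexicographically first nearest point is a Borel function of $y$.

Write $\langle\cdot\rangle$ for integration over $o_1,\dots,o_t$, and define

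$$
q_t=\langle Q_{m-t}(x_t)\rangle,\qquad e_t=\langle Q_{m-t}(y_t)\rangle,\qquad b_t=\langle\|x_t\|\rangle.
$$

Because $0\le\kappa\le1$, any seminorm of $y_t$ is at most twice the maximum over $a$ of that seminorm of $\mathbb B(o_t,a)x_{t-1}$. In particular, $\langle\|y_t\|\rangle\le2b_{t-1}$. The second form of (A.4), together with (A.1) and (A.3), gives

$$
\alpha q_t+\tfrac\beta2e_t\le q_{t-1}+8\sigma b_{t-1}.\tag{A.5}
$$

The first form of (A.4), together with Lemma A.1 and (A.3), gives

$$
\sigma b_t\le\sigma b_{t-1}+4e_t/K.\tag{A.6}
$$

We show by induction on $t\le n$ that

$$
\sigma b_t\le2q_0,\qquad q_t\le34Hq_0,\qquad\sum_{u=1}^te_u\le Kq_0/4.\tag{A.7}
$$

The case $t=0$ holds because $\sigma b_0\le q_0$. Suppose that (A.7) holds before time $t$. Multiply (A.5) at time $u$ by $\alpha^{u-1}$ and sum over $u\le t$ to get

$$
\alpha^tq_t+\frac\beta2\sum_{u=1}^t\alpha^{u-1}e_u\le q_0+16tq_0\le17Hq_0.
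$$

Since $\alpha^H\ge1/2$, we have $q_t\le34Hq_0$ and $\sum_{u\le t}e_u\le68Hq_0/\beta=Kq_0/4$. Summing (A.6) then gives $\sigma b_t\le2q_0$.

**Step 4: Summing the discarded parts.** By the choice of $a_t$ and (A.4),

$$
T_{m-t+1}(x_{t-1})\le\int\bigl[T_{m-t}(x_t)+T_{m-t}(v_t)\bigr]\,\mathrm do_t.
$$

Iterating, and applying (A.2), (A.3), and (A.7), we obtain

$$
T_m(x)\le\Lambda_{j+1}\Bigl(\frac{q_n}\beta+K\sigma b_n+6\sum_{t=1}^ne_t\Bigr)\le\Lambda_{j+1}\Bigl(\frac18+2+\frac32\Bigr)Kq_0\le G\Lambda_{j+1}q_0.
$$

Since $q_0=N_m(x)+\sigma\|x\|$, this is $(\mathrm S_j)$. ∎

## B Proof of Main Result

### B.1 Computing the Performance Difference

Along a trajectory of the true model, define the embedding and the intervention effect by

$$
\Phi_h=\mathbb B(\tau_h)P^*,\qquad u_h=\Phi_h-\kappa^{\theta^*}(o_h,a_h)\,\mathbb B(o_h,0)\Phi_{h-1}\in\mathcal U^{\theta^*}.
$$

For a candidate $\theta$, define

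$$
\rho^\theta_h(f)=\inf_{x\in\mathcal X^\theta}N_{H-h}(f-x),\qquad\ell_h(\pi,\theta)=\langle\rho^\theta_h(u_h)\rangle_\pi.
$$

The function $\rho^\theta_h$ is a seminorm bounded by $\|\cdot\|$. By Lemma A.1, $N_m$ is dominated by the $L^1$ norm on trajectories of length $m+k$. That space is separable, so the infimum can be restricted to a fixed countable set. All the integrands below are therefore measurable.

The next lemma reduces the error of a candidate to seminorms on the finite-dimensional space $\mathcal U^{\theta^*}$.

**Lemma B.1 (Performance Difference).** For every $\theta\in\Theta$ and deterministic $\pi$,

$$
\mathrm{dist}_\pi(\theta,\theta^*)\le\frac{5H\Lambda}\beta\Bigl(N_H(P^*-P^\theta)+\sum_{h=1}^{H-1}\ell_h(\pi,\theta)\Bigr).
$$

*Proof.* The proof is in §C.1. ∎

### B.2 Confidence Set Analysis

Set $\eta=12\xi$, which is less than $1$.

**Lemma B.2 (Good Event).** With probability at least $1-\delta$, the following holds in every executed iteration $i$. We have $\theta^*\in\mathcal C^i$, and every $\theta\in\mathcal C^i$ satisfies

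$$
N_H(P^*-P^\theta)\le\eta,\qquad\ell_h(\pi^j,\theta)\le\eta\quad\text{for all }j<i\text{ and }1\le h\le H-1.
$$

*Proof.* The proof is in §C.2. ∎

**Lemma B.3 (Few Large Residuals).** Fix $h$. Let $(\pi^i,\theta^i)_{i\ge1}$ be a sequence with $\ell_h(\pi^j,\theta^i)\le\eta$ whenever $j<i$. Then $\ell_h(\pi^i,\theta^i)>2d\eta$ for at most $d\log_2(2/\eta)$ indices $i$.

*Proof.* The proof is in §C.3. ∎

### B.3 Proof of Theorem 5.1

We work on the event of Lemma B.2. If the algorithm does not stop in iteration $i$, the triangle inequality gives $\theta^i\in\mathcal C^i$ with $\mathrm{dist}_{\pi^i}(\theta^i,\theta^*)>\epsilon/(2H)$. Then $\ell_h(\pi^i,\theta^i)>2d\eta$ for some $1\le h\le H-1$. Otherwise, Lemma B.1 would give

$$
\mathrm{dist}_{\pi^i}(\theta^i,\theta^*)\le\frac{5H\Lambda}\beta\cdot2dH\eta=480\,d\sqrt AH^3\Lambda\,\xi=\frac\epsilon{2H}.
$$

By Lemmas B.2 and B.3, the number of such iterations is at most $(H-1)d\log_2(2/\eta)<I$. The algorithm therefore stops within its budget.

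At that time, $\hat\theta$ and $\theta^*$ both lie in the confidence set, so $\mathrm{dist}_\pi(\hat\theta,\theta^*)\le\epsilon/H$ for all deterministic $\pi$. The total reward lies in $[0,H]$, so $|V^\pi(\hat\theta)-V^\pi(\theta^*)|\le\epsilon/2$. Both models have deterministic optimal policies by backward induction, and hence $\hat\pi$ is $\epsilon$-suboptimal. Substituting $\xi$ and $\Lambda$ into $IHn$ gives the episode count. ∎

### B.4 Proof of Theorem 5.2

Set $L=H+k$, $p=4r/H\le1/10$, $\lambda=8\epsilon\le1/2$, and $\Delta=(272p^4/A)^r\le0.01$.

**Keys.** Let $A'$ be the largest power of two that is at most $A-1$, so $A'\ge\max\{2,A/2\}$. Let $F$ be the smallest field of characteristic two with $|F|\ge\max\{A',L^2/\Delta\}$. Fix a map from $F$ onto $A'$ non-idle actions whose fibers have equal size. A *key* $c$ is a polynomial over $F$ of degree less than $L$, followed by this map. The values of a uniformly random key at any $L$ distinct points are independent and uniform. The class $\Theta$ has one model for each key, so $\log|\Theta|\le L\log|F|$, as claimed.

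**Models.** The states are $\mathsf{wait}_1,\dots,\mathsf{wait}_r$, $\mathsf{gate}_1,\dots,\mathsf{gate}_r$, $\mathsf{goal}$, and $\mathsf{dead}$. The initial state is $\mathsf{wait}_1$. An observation is a pair $(z,y)\in F\times\{\pm1\}$, with reward $(1+y)/2$. It is uniform in every state except $\mathsf{goal}$, where its probability is multiplied by $1+\lambda y$.

Let $\psi_i$ put mass $1-p$ on $\mathsf{gate}_i$ and mass $p$ on $\mathsf{wait}_{i+1}$, where $\mathsf{wait}_{r+1}$ stands for $\mathsf{goal}$. For $1\le i\le r$, the transitions are as follows.

- Under the idle action, $\mathsf{wait}_i$ stays in place.
- Under the *correct* action $c(z)$, the state $\mathsf{wait}_i$ moves according to $(1-p)\delta_{\mathsf{wait}_i}+p\psi_i$, and $\mathsf{gate}_i$ moves according to $\psi_i$.
- In every other case, the next state is $\mathsf{dead}$.

Take $\kappa=1$ for the idle action, $\kappa=1-p$ for the correct action, and $\kappa=0$ otherwise. Then (1.1) holds with the $r+1$ measures $\psi_1,\dots,\psi_r,\delta_{\mathsf{dead}}$. The future of $\mathsf{dead}$ is a process, so $\|\cdot\|=M$ on its span. Thus Assumption 3.2 holds with $\nu=1$.

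**Values.** Let $n^*$ be the number of actions needed to reach $\mathsf{goal}$ when all actions are correct. It is a sum of $r$ independent copies of $X+X'-1$, where $X,X'$ are independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Therefore

$$
\mathbb E\,n^*\le H/2,\qquad\mathbb E\,x^{n^*}\le\Bigl(\frac{p^2x}{(1-x)^2}\Bigr)^r\quad\text{for }0<x<1.\tag{B.1}
$$

The goal is visited at most once. A policy that visits it by step $H$ with probability $g$ has value $H/2+\lambda g/2$. By Markov's inequality, correct play achieves $g\ge1/2$. An $\epsilon$-suboptimal policy must therefore have $g\ge1/4$.

**Information in One Episode.** We compare with the null model, which starts at $\mathsf{dead}$, and write $\mathbb E_0$ for its expectation. We may assume that all episodes have length $L$. Let $\zeta_t$ be the probability that the latent chain with key $c$, driven by the given $(z_u,a_u)_{u<t}$, is at $\mathsf{goal}$ at step $t$. Then $\sum_t\zeta_t\le1$, and the likelihood ratio of an episode against the null model is $1+\lambda\sum_ty_t\zeta_t$.

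Under the null model, $y_t$ is a fair sign independent of the past. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, an episode contributes at most $\lambda^2\,\mathbb E_0\sum_t\zeta_t^2$ to the Kullback–Leibler divergence from the null model to the model $c$.

We have $\zeta_t=0$ unless $a_{t-1}$ is non-idle and all non-idle actions so far are correct. If there have been $n$ of them, then $\zeta_t\le\Pr(n^*=n)$, because idling can only keep the state or kill it. Each $n$ arises in this way for at most one $t$.

Under the null model, the data are independent of a uniformly random key. If $z_1,\dots,z_L$ are distinct, the first $n$ non-idle actions are all correct with probability at most $(A')^{-n}$. A repetition occurs with probability at most $L^2/|F|\le\Delta$. By (B.1) and $(1-2^{-1/2})^{-4}\le136$,

$$
\mathbb E_c\,\mathbb E_0\sum_t\zeta_t^2\le\sum_n\Pr(n^*=n)^2(A')^{-n}+\Delta\le\bigl(\mathbb E\,(A')^{-n^*/2}\bigr)^2+\Delta\le2\Delta.
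$$

By the chain rule, the divergence after $N$ episodes, averaged over $c$, is at most $2N\lambda^2\Delta$.

**Testing.** Observations have the null law until the goal is reached, so a fixed policy has $g=\mathbb E_0\sum_{t\le H}\zeta_t$. The preceding argument bounds the average of $g$ over $c$ by

$$
\mathbb E\,(A')^{-n^*}+\Delta\le(2p^2)^r+\Delta\le0.03.
$$

Run the algorithm on the null model. By Markov's inequality, its output is $\epsilon$-suboptimal for a random key with probability at most $0.12$. On the model with that key, the same event has probability at least $0.75$. The average total variation distance is thus at least $0.63$. Pinsker's and Jensen's inequalities give $2N\lambda^2\Delta\ge2(0.63)^2$, so $N\ge1/(200\epsilon^2\Delta)$. The theorem follows from $272\cdot4^4\le17^4$. ∎

**Necessity of the Idle Action.** Replace the states by $1,\dots,H$ and $\mathsf{dead}$, with initial state $1$ and goal $H$. The correct action moves $j<H$ to $j+1$, and every other transition leads to $\mathsf{dead}$. This model has the form (1.1) with $d=1$, $\psi_1=\delta_{\mathsf{dead}}$, and $\kappa(o,a)=\mathbf 1\{a=c(z)\}$, except that the advancing kernel replaces the idle kernel. Here $n^*=H-1$. For $H\ge8$, the same proof with $\Delta=(A')^{1-H}$ gives the lower bound $(A')^{H-1}/(200\epsilon^2)$.

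## C Proof of Auxiliary Result

We write $\rho_h=\rho_h^\theta$ when $\theta$ is fixed. Apply (A.1) with $\sigma=0$ to $f-x$, and take the infimum over $x$ in the shift-invariant space $\mathcal X^\theta$. For $1\le h\le H$, this gives

$$
\int\rho_h(\mathbb B(o,0)f)\,\mathrm do\le\rho_{h-1}(f)/\alpha.\tag{C.1}
$$

### C.1 Proof of Lemma B.1

For a history $\tau_h$ and $x\in\mathcal X^\theta$, define

$$
\mathrm{err}_h(x)=\int\bigl|(\Phi_h-x)(o_{h+1},a_{h+1},\dots,o_H,a_H)\bigr|\,\mathrm do_{h+1}\cdots\mathrm do_H,
$$

where $\pi$ chooses the actions as a continuation of $\tau_h$. We prove by backward induction that

$$
\mathrm{err}_h(x)\le\Lambda N_{H-h}(\Phi_h-x)+\frac{2\Lambda}\beta\sum_{t=h}^{H-1}\int\rho_t(\Phi_t)\,\mathrm do_{h+1}\cdots\mathrm do_t.\tag{C.2}
$$

For $h=H$, this follows from $T_0\le N_0/\gamma\le\Lambda N_0$. For $h<H$, take any $x'\in\mathcal X^\theta$. By Theorem 3.5,

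$$
\mathrm{err}_h(x)\le\mathrm{err}_h(x')+T_{H-h}(x'-x)\le\mathrm{err}_h(x')+\Lambda N_{H-h}(\Phi_h-x)+\Lambda N_{H-h}(\Phi_h-x').
$$

Moreover, $\mathrm{err}_h(x')=\int\mathrm{err}_{h+1}(\mathbb B(o_{h+1},a_{h+1})x')\,\mathrm do_{h+1}$. By the induction hypothesis and (A.1), this is at most $(\Lambda/\beta)N_{H-h}(\Phi_h-x')$ plus the terms of (C.2) with $t\ge h+1$. Since $1+1/\beta\le2/\beta$, taking the infimum over $x'$ proves (C.2).

Next, the definition of $u_h$ and (C.1) give

$$
\langle\rho_h(\Phi_h)\rangle_\pi\le\alpha^{-1}\langle\rho_{h-1}(\Phi_{h-1})\rangle_\pi+\ell_h(\pi,\theta).
$$

We have $\alpha^{-H}\le2$ and $\rho_0(\Phi_0)\le N_H(P^*-P^\theta)$. Hence, for $h\le H-1$,

$$
\langle\rho_h(\Phi_h)\rangle_\pi\le2\Bigl(N_H(P^*-P^\theta)+\sum_{t=1}^{H-1}\ell_t(\pi,\theta)\Bigr).
$$

Substitute this into (C.2) with $h=0$ and $x=P^\theta$, and use $\Lambda+4H\Lambda/\beta\le5H\Lambda/\beta$. ∎

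### C.2 Proof of Lemma B.2

Conditionally on the past, each batch consists of independent records. By Assumption 4.1 and a union bound over at most $IH$ batches, with probability at least $1-\delta$ every estimate is within $\xi$ of the true density. On this event $\theta^*\in\mathcal C^i$, and every $\theta\in\mathcal C^i$ satisfies $\mathrm{Hel}(p^\theta_{\pi,h},p^{\theta^*}_{\pi,h})\le2\xi$ for $\pi\in\{\pi^0,\dots,\pi^{i-1}\}$ and $0\le h\le H-1$.

The square of this Hellinger distance equals $\langle D_{H-h}(\Phi_h,\mathbb B(\tau_h)P^\theta)^2\rangle_\pi$. Also $\langle2P^*(\tau_h)+2P^\theta(\tau_h)\rangle_\pi=4$. Lemma 3.4 and Cauchy–Schwarz therefore give

$$
\langle\rho_h(\Phi_h)\rangle_\pi\le\bigl\langle N_{H-h}(\Phi_h-\mathbb B(\tau_h)P^\theta)\bigr\rangle_\pi\le4\xi.
$$

The case $h=0$ gives $N_H(P^*-P^\theta)\le\eta$. For $h\ge1$, the definition of $u_h$, (C.1), and $\alpha\ge1/2$ give

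$$
\ell_h(\pi,\theta)\le\langle\rho_h(\Phi_h)\rangle_\pi+\alpha^{-1}\langle\rho_{h-1}(\Phi_{h-1})\rangle_\pi\le12\xi=\eta.\qquad∎
$$

### C.3 Proof of Lemma B.3

We work in the quotient of $\mathcal U^{\theta^*}$ by $\{u:\|u\|=0\}$, a normed space of dimension $d'\le d$. Each $\rho^\theta_h$ is a seminorm on it. If $d'=0$, all the residuals vanish. Otherwise, choose unit vectors $e_1,\dots,e_{d'}$ of maximal absolute determinant, and normalize that determinant to $1$. By Lemma A.1, $\langle\|u_h\|\rangle_\pi\le2$ for every $\pi$.

We process the indices in order while maintaining a basis $z_1,\dots,z_{d'}$. The invariant is that $\|z_l\|\le2$ and $\rho^{\theta^i}_h(z_l)\le\eta$ for every $l$ and every unprocessed index $i$. It holds initially for $z_l=\eta e_l$.

Suppose that the current index has $\ell_h(\pi^i,\theta^i)>2d\eta$. Let $c_l(u)$ be the coordinates of $u$ in the current basis. Since $\rho^{\theta^i}_h(u)\le\eta\sum_l|c_l(u)|$, some $l$ satisfies $\langle|c_l(u_h)|\rangle_{\pi^i}>2$. Replace $z_l$ by

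$$
z=\bigl\langle\mathrm{sign}(c_l(u_h))\,u_h\bigr\rangle_{\pi^i}.
$$

We have $\|z\|\le2$, and convexity gives $\rho^{\theta^{i'}}_h(z)\le\ell_h(\pi^i,\theta^{i'})\le\eta$ for all $i'>i$. The invariant is therefore preserved. Since $c_l(z)>2$, the absolute determinant more than doubles. It starts at $\eta^{d'}$ and never exceeds $2^{d'}$, so there are at most $d'\log_2(2/\eta)$ replacements. ∎

## D Analysis for the Low-Rank POMDPs

We check that the time-varying models of Wang et al. (2022), with bounded emission densities, fall under the case $r=0$. Suppose that each transition has rank $d_0$. Suppose also that, for $h\le H$, their forward emission operator $\mathbb U_h$ with $k_0$ actions has a left inverse of $L^1$ norm at most $\nu_0$ on the span of $\psi_{h-1}$. We may assume $\nu_0\ge1$.

Append the step index to the state and the observation. After step $H+k_0$, move to an absorbing state with its own symbol. The resulting model is time-homogeneous and satisfies (1.1) with $\kappa=0$ and $d\le d_0(H+k_0)$. Take the uniformly random probe with $k=k_0+1$.

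Any $u\in\mathcal U^\theta$ is a sum $\sum_hu^{(h)}$ of futures that start at step $h$. The first observation identifies $h$, so both $\|\cdot\|$ and $M$ are additive over this sum. For $h\le H$, we have $u^{(h)}=f^\theta_\mu$ with $\mu$ in the span of $\psi_{h-1}$, and

$$
\|u^{(h)}\|\le\|\mu\|_1\le\nu_0\|\mathbb U_h\mu\|_1=\nu_0A^{k_0}M(u^{(h)}).
$$

For $h>H$, at most $k$ informative observations remain, so $\|u^{(h)}\|=T_k(u^{(h)})\le A^{k_0}M(u^{(h)})$. Assumption 3.2 thus holds with $r=0$ and $\nu=\nu_0A^{k_0}$. Theorem 5.1 then gives a sample complexity polynomial in $d_0$, $A$, $A^{k_0}$, $H$, $\nu_0$, and $\omega$, without past sufficiency.
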